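# Lost Time Is Never Found Again: Timed Games Under Irrational Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Zimmermann proved that timed games under delayed control can be solved when delays are integers and the number of pending actions is bounded. We determine how far this extends to real delays in the basic case: an ordinary timed game with integer constants and a reachability or safety condition, whose control actions all take effect after the same delay.

Call a real $\alpha$ *tame* if $q\alpha-p$ can be approximated with relative error $1/N$ in time polynomial in $p+q+N$. For every bound on the pending actions, we show that a positive real is the supremum of the delays tolerated by some game if and only if it is tame. Moreover, solving games under a fixed delay $\delta$ is decidable if and only if $\delta$ is rational, or computable and not tame. Thus, the problem is undecidable for $\sqrt2$ and $\pi$, even with one pending action, but decidable for some irrational delays.

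## 1 Introduction

The first question about a slow actuator is how slow it may be. Consider the production system of Larsen and Zimmermann [12]. A box spends between 8 and 10 seconds at each of four stations and must be kicked off at the fourth. If kicks may be scheduled at any time and take effect $\delta$ seconds later, then the controller wins exactly for $\delta<32$. We call 32 the *margin* of the game. Since the constants of a timed game are integers, one might expect all margins to be rational.

The closest earlier work is the following.

**Delayed control.** In discrete time, winning is monotone in the delay [7], and a controller that tolerates a certain exponential delay tolerates all delays [8]. In dense time, games with integer delays are decidable for bounded schedules and undecidable for unbounded ones [12].

**Irrational constants and parameters.** Reachability is undecidable for timed automata with parameters [1], and with irrational constants [14]; see [2] for a survey. These reductions test clocks for equality with the unknown or irrational quantity. Our games have no such tests. The delay only ever harms the controller, much like a parameter in a lower/upper-bound automaton [11].

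**Robustness.** Timed games can be solved for a given rational jitter and response time [6]. In several models, one can also decide whether some positive perturbation is tolerable [3, 15]. These results do not say which numbers occur as the largest tolerable value.

We give two complete classifications for games with one delay, a bounded schedule, and a plant that does not see when actions are scheduled. Theorem 1 identifies the positive finite margins with the tame numbers. Theorem 2 identifies the delays under which games can be solved. The boundary depends on Diophantine approximation as well as on computability. Let $w_0=1$ and $w_{k+1}=2^{w_k}$. Solving games is

$$\text{undecidable under the delay }\sum_{k\ge1}\frac1{w_k},\qquad\text{but decidable under the delay }\sum_{k\ge1}\frac1{w_{2k}}.$$

For the lower bound (Section 4), we build a game that audits its own timing, in such a way that an error can only be concealed by an error twice as large. We borrow Miller's encoding of counters by multiples of an irrational number [14], and Savitch's bisection in its alternating form [5, 16]. For the upper bound (Section 5), we reduce the game near a rational delay to a game with nonnegative costs, related to consumption games [4]. We approximate its value using a variant of latest appearance records [10].

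## 2 Preliminaries

### 2.1 Timed Games

A timed game $\mathcal G=(\mathcal A,\mathsf{Act}_c,\mathsf{Act}_u,F)$ consists of a timed automaton $\mathcal A$, called the *plant*, a partition of its actions into control actions and uncontrollable actions, and a set $F$ of locations. Guards and invariants are conjunctions of comparisons between a clock and an integer. The initial state satisfies its invariant. As in [12], every control action can be executed in every state.

### 2.2 Programs

Our proofs pass through several turn-based games given by *programs*. A program has finitely many lines and variables. Besides instructions on the variables, it has lines where one of two players chooses the next line, and lines that end the play with a winner. All infinite plays are won by the same player, so these games are determined [9].

**Proposition 1 ([5]).** *Every language decidable in time $2^{O(k)}$ on inputs of length $k$ is decided by an alternating Turing machine that uses space $O(k)$ and halts on all branches.*

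### 2.3 Tame Numbers

A real $\alpha>0$ is *tame* if some algorithm, given integers $p\ge0$ and $q,N\ge1$, outputs in time polynomial in $p+q+N$ a fraction $r$, with numerator and denominator in binary, such that
$$|r-(q\alpha-p)|\le |q\alpha-p|/N .$$

Rational numbers are tame, and tameness is preserved under division by positive integers. If $|q\alpha-p|\ge 1/\mathrm{poly}(q)$ for all $p,q$, and $k$ digits of $\alpha$ can be computed in time $2^{O(k)}$, then $\alpha$ is tame. This covers the positive algebraic irrationals, by Liouville's inequality, and $\pi$, by [13].

**Example 1.** The number $\alpha=\sum_{k\geq1}1/w_k$ is tame. Its digits are computable in polynomial time, so it suffices to show $|\alpha-p/q|\ge2^{-\mathrm{poly}(q)}$. Let $k$ be least with $w_{k+1}\ge4qw_k$. Then $w_k\le\mathrm{poly}(q)$. If $p/q$ is the $k$-th partial sum, its distance from $\alpha$ is at least $2^{-w_k}$. Otherwise, the distance is at least $1/(qw_k)-2/w_{k+1}\ge1/(2qw_k)$.

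The computable number $\alpha'=\sum_{k\ge1}1/w_{2k}$ is not tame. For $q=w_{2k}$, there is a $p$ with $0<q\alpha'-p\le 2q\cdot2^{-2^q}$, so the output would need exponentially many bits.

## 3 Timed Games under a Real Delay

Fix an integer $\mathit{cap}\ge1$. For a real $\delta>0$, let $\mathcal G[\delta]$ be the game under delayed control with the single delay $\delta$, in which the scheduling actions are self-loops without guards or resets at every location.

Explicitly, a state consists of a state of the plant and a list of at most $\mathit{cap}$ pending actions, sorted by due time. In each round, the controller proposes to wait or, if the list is not full, to schedule some action at a present or future time. The environment lets time pass, respecting the invariant and exceeding neither the proposed time nor the first due time. Then it does one of the following:

- It takes an uncontrollable edge.
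- If the first pending action is due, it executes that action along an edge and removes it from the list.
- If the proposed time has come, it schedules the proposed action, due $\delta$ time units later. It chooses the position among actions with the same due time.

If time can pass neither to a proposed time nor to a due time, the environment may instead *stall*, which ends the play. Stalling is forbidden if there is a last instant to which time can pass and an uncontrollable edge can be taken then. We use proposals, rather than the partial strategies of [12], so that the controller cannot stop time by being undefined.

The controller wins for *reachability* if she can ensure that every play visits $F$, and for *safety* if she can ensure that no play leaves $F$. For a fixed condition, the *margin* of $\mathcal G$ is the supremum of all $\delta>0$ such that she wins $\mathcal G[\delta]$, where $\sup\emptyset=0$.

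**Theorem 1.** *Fix $\mathit{cap}$ and either condition. A real $\alpha>0$ is the margin of some timed game if and only if it is tame. The game can be chosen independently of $\mathit{cap}$.*

**Theorem 2.** *Fix $\mathit{cap}$, either condition, and a real $\delta>0$. The following problem is decidable if and only if $\delta$ is rational, or computable and not tame: Given a timed game $\mathcal G$, does the controller win $\mathcal G[\delta]$?*

We first show that $\delta$ acts only as a lower bound. For $\Delta\ge\delta$, let $\mathcal G[\delta,\Delta]$ be the variant in which each proposal names its own delay in $[\delta,\Delta]$. The resulting due time must not precede that of any pending action.

**Lemma 1.** *The controller wins $\mathcal G[\delta]$ if and only if she wins $\mathcal G[\delta,\Delta]$. Hence, if she wins under some delay, then she wins under all smaller positive delays.*

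*Proof.* A strategy for $\mathcal G[\delta']$ with $\delta'\in[\delta,\Delta]$ is also one for $\mathcal G[\delta,\Delta]$. So it suffices to turn a winning strategy $f$ for $\mathcal G[\delta,\Delta]$ into one for $\mathcal G[\delta]$.

The controller maintains a virtual play of $f$, into which she copies the edges taken by the plant, with their times. An edge that is later than the current proposal of $f$ stays in a queue. If $f$ waits, she waits. If $f$ proposes an action with due time $t$, she proposes to schedule it at time $t-\delta$. Once it is scheduled, she carries out the virtual proposal, with the same position among equal due times, and resumes copying.

The time $t-\delta$ is never in the past. Indeed, if $f$ makes its proposal after an edge that has just been taken, this holds because the delay is at least $\delta$. Otherwise, an action has just been scheduled and is virtually pending, and $t$ is at least its due time. Every action pending in the real play is pending in the virtual one, so $\mathit{cap}$ is respected. Due times and their order agree, so all copied edges are legal.

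The real play may stall, or converge in time, with a proposal never carried out. In that case, complete the virtual play by following $f$, copying the remaining edges, and stalling if the real play does. All further actions are due at times the real play cannot reach, so they do not interfere. Thus, every real play has the same plant run as some play consistent with $f$. ∎

## 4 Undecidability for Tame Irrational Delays

In this section, we realize every tame number as a margin. For irrational numbers, the same construction yields undecidability.

### 4.1 Circle Programs

The variables of a *circle program* are *markers* on the circle $\mathbb R/\mathbb Z$, initially all equal. Let $\mathrm{arc}(X,Y)\in[0,1)$ be the forward distance from $X$ to $Y$. The players are Prover and Refuter, and Prover wins infinite plays. The instructions are as follows:

- Copy a marker.
- Branch on whether $\mathrm{arc}(X,Y)\le\mathrm{arc}(X,Z)$.
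- Let a specified player place a marker anywhere.
- End the play with the *final test* on $(X,Y)$, which Prover wins if and only if $\mathrm{arc}(X,Y)\in S$.

Here, $S\subseteq[0,1)$ is a parameter.

**Lemma 2.** *From a circle program one can compute timed games $\mathcal G_s$ and $\mathcal G_r$ such that, for all $\delta\in(0,1)$ and all $\mathit{cap}$:*

1. *The controller wins $\mathcal G_s[\delta]$ for safety if and only if Prover wins with $S=[\delta,1)$.*
2. *The controller wins $\mathcal G_r[\delta]$ for reachability if and only if Refuter wins with $S=[0,\delta)$.*

*Proof.* The controller plays Prover in $\mathcal G_s$ and Refuter in $\mathcal G_r$. In both cases, she should win the final test exactly when $\mathrm{arc}(X,Y)\ge\delta$. There are two sinks, $\mathsf{Win}$ and $\mathsf{Lose}$. She must avoid $\mathsf{Lose}$ in $\mathcal G_s$ and reach $\mathsf{Win}$ in $\mathcal G_r$.

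We use a clock $z$ and a clock $x_X$ for each marker $X$. Every location other than the sinks has the invariants $z\le3$ and $x_X\le1$, and uncontrollable loops that reset $x_X$ when $x_X=1$. The position of $X$ is the time of the last reset of $x_X$, modulo 1. So the current time is at $X$ exactly when $x_X\in\{0,1\}$.

Comparisons of arcs are determined by the order of the marker clocks and by which of them equal 0 or 1. We store this order in the location. It changes only at resets, where it can be updated using zero tests. Disjunctive guards are split over several edges.

Lines that declare a winner become sinks. Every other line becomes a location with an *owner*. This is the player who moves there, or the environment for copies, branches and final tests. Its edges carry actions of the owner, with distinct actions for distinct choices. They require $1\le z\le2$ and reset $z$. In addition:

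- Placing $X$ resets $x_X$.
- Copying $Y$ to $X$ requires $x_Y\in\{0,1\}$ and resets $x_X$.
- A branch is guarded by its condition.
- The final test requires $x_X\in\{0,1\}$ and leads to a location $m$ owned by the controller. From $m$, a control action with guard $z<1\wedge x_Y\in\{0,1\}$ leads to $\mathsf{Win}$.

At $z=3$, an uncontrollable edge leads to the sink where the owner loses. Outside the sinks, any control action not covered above leads to $\mathsf{Lose}$. Note that the environment cannot stall outside the sinks.

Suppose the controller's role wins the program. As $\delta<1$, she can have an action executed at any $z\in[1,2]$ by scheduling it after the location is entered. In $m$, she schedules at $z=\mathrm{arc}(X,Y)-\delta$. Thus she wins, with at most one action pending at any time.

Suppose the other role wins. The environment follows its strategy, with one exception. If an action is pending when it is about to enter $m$, it waits. That action is then executed while $z<3$ and leads to $\mathsf{Lose}$. Otherwise, $m$ is entered with nothing pending, so no control action occurs while $z<\delta$. The controller therefore loses in $m$ if $\mathrm{arc}(X,Y)<\delta$. ∎

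### 4.2 Measuring Arcs

Fix a tame irrational $\alpha\in(0,1)$, and let $\beta=(\sqrt5-1)/2$. Recall that $j\beta$ has distance at least $1/(3j)$ from the integers for every $j\ge1$. We will count using multiples of $\beta$, and measure $\beta$ using multiples of $\alpha$.

**Lemma 3.** *Given $t\in\{\beta,1-\beta\}$, $s\in\{1,-1\}$ and $N\ge3$, one can compute in time polynomial in $N$ integers $n\ge1$ and $m$ with*
$$0<s(n\alpha-m-t)<1/N .$$

*Proof.* Approximate $\theta=q\alpha-p$ by a fraction $r$ with relative error $1/(16N)$, for all $0\le p\le q\le16N$ with $q\geq 1$. By Dirichlet's theorem, some pair has $|r|\le1/(8N)$. As $\alpha$ is irrational, $r\neq0$.

Let $t'$ be a rational within $1/(8N)$ of $t+s/(2N)$. If $r>0$, take $j=\lceil t'/r\rceil$ and $(n,m)=(jq,jp)$. If $r<0$, take $j=\lceil(t'-1)/r\rceil$ and $(n,m)=(jq,jp-1)$. Rounding $j$ causes an error of at most $1/(8N)$. Since $|jr|\le1$, we also have $|j\theta-jr|\le1/(8N)$. So $n\alpha-m$ is within $3/(8N)$ of $t+s/(2N)$. ∎

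Here $0<n\alpha-m<1$, and hence $0\le m<n$. The number $n$ may be exponential in $N$, so we decompose it. Its binary expansion gives a sequence $1=n_0<\dots<n_J=n$ of polynomial length, with $n_j=n_{j-1}+n_{j'}$ for some $j'\in\{0,j-1\}$. Define
$$m_j=\lfloor n_jm/n\rfloor,\qquad \kappa_j=m_j-m_{j-1}-m_{j'}\in\{0,1\},\qquad e_j(x)=n_jx-m_j .$$
Then $e_0(x)=x$, $e_J(x)=nx-m$, and
$$e_j(x)+\kappa_j=e_{j-1}(x)+e_{j'}(x). \tag{1}$$
Also, $e_j(\alpha)=\frac{n_j}{n}(n\alpha-m)+(\frac{n_jm}{n}-m_j)$ lies in $(0,2)$.

The *bisection* has states $(j,X,Y,i)$ with $i\in\{0,1\}$. The *length* of such a state is $\lambda=\mathrm{arc}(X,Y)+i$.

- If $j=0$, then Prover loses if $i=1$. Otherwise, the final test is applied to $(X,Y)$.
- If $j>0$, then Prover places $Z$ and picks $i_1,i_2\in\{0,1\}$. Prover loses unless
$$\lambda+\kappa_j=(\mathrm{arc}(X,Z)+i_1)+(\mathrm{arc}(Z,Y)+i_2).$$
Refuter continues with $(j-1,X,Z,i_1)$ or with $(j',Z,Y,i_2)$.

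A circle program can check this equation. Indeed, $\mathrm{arc}(X,Z)+\mathrm{arc}(Z,Y)-\mathrm{arc}(X,Y)$ is 0 if $\mathrm{arc}(X,Z)\le\mathrm{arc}(X,Y)$, and 1 otherwise.

By (1), Prover can preserve the equality in (B1) below, and Refuter can preserve either inequality in (B2). Starting from index $J$, this gives:

**(B1)** Prover wins if $\lambda=e_J(x)$ for some $x\in S$ with all $e_j(x)\in(0,2)$.

**(B2)** Refuter wins if $S=[\delta,1)$ and $\lambda<e_J(\delta)$, or if $S=[0,\delta)$ and $\lambda>e_J(\delta)$.

### 4.3 Counters

To *shift* a marker $X$, Prover places a marker $X'$, which is supposed to be $X+\beta$. The *error* of the shift is the distance between $X'$ and $X+\beta$ on the circle. Refuter either accepts, and then $X:=X'$, or *challenges*. A challenge abandons the current computation, sets $(O,C):=(X,X')$, and starts the audit described in Section 4.4.

Before counters are used, Refuter places a marker $E$. The closed arc from $O$ to $E$ is the *template*. A counter is a closed arc given by two markers, and can be copied. Its other operations are:

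- *Zero:* copy the template.
- *Increment:* shift both endpoints. If the result meets the template, Prover wins.
- *Equality test:* check whether two arcs meet.

These operations have two properties.

**(C1)** If all shifts are exact, then all equality tests are correct, whatever the template.

Indeed, the value $v$ is represented by the template rotated by $v\beta$. If the play is still running, then this arc misses the template for every positive $v$ up to the largest value reached. By rotation, arcs for distinct values are disjoint.

**(C2)** Suppose that values are at most $Q$, the template has length $1/(12Q)$, errors are at most $2\eta$, and $48\eta Q^2<1$. Then all equality tests are correct, and no increment lets Prover win.

Indeed, each endpoint arises from the template by at most $Q$ shifts, so it is off by less than $1/(24Q)$. An arc for $v$ thus contains its ideal midpoint and stays within $1/(12Q)$ of it. Ideal midpoints for distinct values are at least $1/(3Q)$ apart.

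Simple loops double or halve a counter without exceeding the larger of the operand and the result. So a counter can hold a binary stack, written with a leading 1. By dealing the bits of a stack cyclically to $c$ counters, we store a stack of height $H$ using values below $4\cdot2^{H/c}$. Two stacks simulate a tape.

### 4.4 The Audit

Let $\mathcal M$ be a Turing machine. Our program lets Prover place $C$ and then starts an *audit*:

1. If $C=O$, Prover loses.
2. Refuter picks $(X,W,t)\in\{(O,C,\beta),(C,O,1-\beta)\}$, a sign $s$, and a number $N\ge3$. These determine the data of Section 4.2.
3. Prover places $Y$, and loses unless $s(\mathrm{arc}(X,Y)-\mathrm{arc}(X,W))>0$.
4. The bisection is played from $(J,X,Y,0)$.

Refuter chooses between two implementations of the audit.

In the *short* audit, $N$ is a constant $N_0$. All data are part of the program, and no shifts occur.

In the *long* audit, Refuter places the template, and $N$ and $j$ are kept in binary on a simulated tape. Refuter announces $N$ and $J$, and later each pair $(j',\kappa_j)$ when it is needed. Prover may dispute any announcement. Announcements can be checked in time $2^{O(k)}$, where $k$ is the length of the numbers involved. So a dispute is settled by playing the alternating machine from Proposition 1, and its verdict ends the play. After placing the template, Refuter may also run $\mathcal M$ on the empty input instead, and wins if it halts.

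If all announcements are true, then the stacks have height at most $K\log_2N$, for an integer $K$ independent of $N_0$ and $\mathcal M$. We use $3K$ counters per stack, so their values are at most $Q_N=\lceil4N^{1/3}\rceil$. Finally, we choose $N_0\ge3$ such that $48Q_N^2<N-1$ for all $N\ge N_0$.

**Lemma 4.** *Let $\delta\in(0,1)$, and let $S$ be $[\delta,1)$ or $[0,\delta)$, with closure $\overline S$.*

1. *If $\alpha\in\overline S$ and $\mathcal M$ does not halt, then Prover wins.*
2. *If $\alpha\notin\overline S$, or if $\delta=\alpha$ and $\mathcal M$ halts, then Refuter wins.*

*Proof.* (1) Prover places $C$ at $O+\beta$, makes all shifts exact, and disputes exactly the false announcements. By (C1), Prover loses neither a dispute nor a simulation of $\mathcal M$.

In Step 3, we have $\mathrm{arc}(X,W)=t$. Prover picks $x\in S$ so close to $\alpha$ that $s(e_J(x)-t)>0$, $e_J(x)\in(0,1)$, and all $e_j(x)\in(0,2)$. Prover then places $Y$ at $X+e_J(x)$ and follows (B1). So Prover never loses a finite play.

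(2) In both cases, $\delta\ge\alpha$ if $S=[\delta,1)$, and $\delta\le\alpha$ if $S=[0,\delta)$.

Refuter assigns a number $\eta>0$ to each audit. If $\eta>1/N_0$, Refuter chooses the short audit. Otherwise, Refuter chooses the long audit with $N=\lceil1/\eta\rceil$ and a template of length $1/(12Q_N)$. Either way, $N\ge1/\eta$. Refuter makes true announcements and challenges exactly the shifts with error above $2\eta$. That error becomes the number $\eta$ of the next audit.

Errors are at most $1/2$, so there is a last audit. In that audit, the counters work correctly by (C2), since $\eta\le1/(N-1)$ in the long case. We show that Refuter wins it.

First, suppose that it was started by a challenge, and that $C\ne O$. Then one of the two arcs in Step 2 is shorter than its target $t$ by at least $\eta$, and the other is longer by at least $\eta$. If $S=[\delta,1)$, Refuter picks the former and $s=-1$. Then
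$$\lambda<\mathrm{arc}(X,W)\le t-\eta<e_J(\alpha)\le e_J(\delta).$$
If $S=[0,\delta)$, Refuter picks the latter and $s=1$, which gives $\lambda>t+\eta>e_J(\alpha)\ge e_J(\delta)$. In both cases, (B2) applies.

Now, suppose that the last audit is the first one, for which Refuter is free to choose $\eta$. In Lemma 3, $n$ tends to infinity with $N$, because bounded $n$ yields only finitely many values $n\alpha-m\in(0,1)$. So if $\alpha\notin\overline S$, then a sufficiently small $\eta$ ensures $n|\delta-\alpha|>1$. Hence $e_J(\delta)>1>\lambda$ or $e_J(\delta)<0\le\lambda$, respectively, and (B2) applies again.

If instead $\mathcal M$ halts, Refuter chooses $\eta$ so small that its run fits on stacks of height $K\log_2N$, and runs it. ∎

**Theorem 3.** *Let $\alpha>0$ be tame, and fix either condition. Some timed game has margin $\alpha$ for every $\mathit{cap}$. For rational $\alpha$, it can be computed from $\alpha$. For irrational $\alpha$ and every $\mathit{cap}$, the following problem is undecidable: Given $\mathcal G$, does the controller win $\mathcal G[\alpha]$?*

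*Proof.* Multiplying all constants of a game by an integer scales the winning delays by that integer. So we may assume $\alpha<1$.

If $\alpha=p/q$, let Prover move a marker $q$ times, and let Refuter apply the final test to any one of these moves. If Refuter does not, Prover wins exactly when the lengths of the moves sum to $p$. The program checks this by counting how often the marker passes its starting point. For an interval $S$, Prover wins if and only if $p/q\in S$. Now apply Lemmas 1 and 2.

Let $\alpha$ be irrational, and apply Lemma 2 to the audit program. If $\mathcal M$ does not halt, then both games have margin $\alpha$, by Lemmas 1 and 4. Moreover, the controller wins $\mathcal G_s[\alpha]$ exactly when $\mathcal M$ does not halt, and $\mathcal G_r[\alpha]$ exactly when it halts. Both games are computable from $\mathcal M$. ∎

## 5 Margins are Tame

In this section, we prove the converse. Searching through rational delays does not suffice: the margin can be exponentially close to $p/q$, and delays of that precision lead to exponentially many regions. We therefore separate the distance from $p/q$ from the rest of the game.

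All programs in this section are played by Max and Min. They contain *tests*. If a test fails, Max loses, and otherwise the play continues. When tests involve a threshold $\varepsilon$, the *value* of the program is the supremum of all $\varepsilon\in(0,1)$ for which Max wins.

### 5.1 Interval Programs

An *interval program* maintains a bounded number of points $0=x_0<x_1<\dots<x_k=1$, where $k$ is determined by the line. It can delete an inner point, or let a specified player insert a point strictly inside a specified gap. It can also test that one or two specified intervals $[x_i,x_j]$ have total length at least $\varepsilon$.

Fix $\mathit{cap}$, a condition, a game $\mathcal G$ with finite margin $\mu$, and an integer $\Delta\ge\mu+2$. Write $\langle x\rangle=\min(1,\max(0,x))$.

**Lemma 5.** *Given $q\ge1$ and $0\le p\le(\Delta-1)q$, one can construct in time polynomial in $q$ two interval programs with values $\langle q\mu-p\rangle$ and $\langle p-q\mu\rangle$. Their number of points is bounded independently of $p$ and $q$.*

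*Proof.* We simulate $\mathcal G[\delta,\Delta]$ for $\delta=(p\pm\varepsilon)/q$, with all times multiplied by $q$. For the minus sign we may assume $p\ge1$, as the required value is otherwise 0.

A state is described by finite data and boundedly many time stamps: the current time, the last resets, and the due times. Resets older than the largest constant can be forgotten. Waiting times can be truncated at an integer exceeding both $q\Delta$ and the largest constant, as all waits from that length on have the same effect. So all stamps lie within $O(q)$ of the current time.

The points are the fractional parts of the stamps, together with 0 and 1. The line records which point belongs to each stamp, and the stamp's integer part relative to that of the current time. To choose a new stamp, a player chooses an integer part and an old or new point. Illegal choices lose.

All rules but one compare differences of stamps with integers, so they can be read off the line. The exception requires $u\ge p\pm\varepsilon$, where $u$ is the difference between the due time and the scheduling time of a proposal.

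- For $p+\varepsilon$, Max is the controller. The line decides the requirement unless $p<u<p+1$. In that case, we test $u-p\ge\varepsilon$.
- For $p-\varepsilon$, Max is the environment. The line decides the requirement unless $p-1<u<p$. In that case, Max may object, and then wins if and only if $p-u>\varepsilon$. Replacing $>$ by $\ge$ does not change the value.

Each tested quantity is the fractional part of a difference of stamps. It is thus the length of some $[x_i,x_j]$, or the total length of some $[x_i,1]$ and $[0,x_j]$. The values are as claimed, by Lemma 1 and determinacy. ∎

For $\delta=p/q$, the same simulation needs no tests and is a finite game. This recovers, in our semantics, the decidability for rational delays from [12].

### 5.2 Splitting Programs

Deleting a point merges two gaps, so lengths can circulate and rounding errors can build up. We now eliminate merging.

A *splitting program* has registers in $[0,1]$, initially 1. It can copy registers, and test $c\ge\varepsilon$ or $c+c'\ge\varepsilon$. It can also let a player *split* a register $c$: the player picks a ratio $\rho$, and two registers receive $\rho c$ and $(1-\rho)c$. Max picks $\rho\in[0,1]$, and Min picks $\rho\in(0,1)$.

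Given an interval program, we keep a register $c_{ij}$ for *every* pair of points $x_i<x_j$. Deleting a point discards its registers. Tests use registers in place of lengths.

Suppose that a player inserts $y$ between the neighbors $x_l$ and $x_r$. For all $i\le l$ and $j\ge r$, that player splits a copy of $c_{ij}$ into $a_{ij}+b_{ij}$. The new registers are
$$c_{iy}=\min_j a_{ij},\qquad c_{yj}=\min_i b_{ij}$$
if the player is Max, and
$$c_{iy}=\max(c_{il},\max_j a_{ij}),\qquad c_{yj}=\max(c_{rj},\max_i b_{ij})$$
if the player is Min. The undefined terms $c_{ll}$ and $c_{rr}$ are omitted. Since larger registers never harm Max, we can implement a minimum as a choice of Min and a maximum as a choice of Max.

For a bounded number of points, this gives a splitting program of linear size with a bounded number of registers.

**Lemma 6.** *The two programs have the same value.*

*Proof.* Suppose that Max wins the splitting program with threshold $\varepsilon$, and let $0<\lambda<1$. Max plays the interval program alongside it, maintaining
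$$\lambda c_{ij}<x_j-x_i\quad\text{for all }i<j.$$
When Min inserts $y$, we use the ratios $(y-x_i)/(x_j-x_i)$ for Min's splits. This preserves the invariant.

When Max splits, we have $c_{iy}+c_{yj}\le c_{ij}$. Hence $x_i+\lambda c_{iy}<x_j-\lambda c_{yj}$ for all $i\le l$ and $j\ge r$. Max inserts $y$ strictly between the largest left side and the smallest right side. This point lies in the required gap and preserves the invariant. So Max wins with threshold $\lambda\varepsilon$.

Conversely, suppose that Max wins the interval program with threshold $\varepsilon$, and let $\lambda>1$. Now we maintain
$$x_j-x_i<\lambda c_{ij}\quad\text{for all }i<j.$$
When Max inserts $y$, Max splits with the ratios $(y-x_i)/(x_j-x_i)$.

When Min splits, we have $c_{iy}+c_{yj}\ge c_{ij}$, so $x_j-\lambda c_{yj}<x_i+\lambda c_{iy}$. Also, $x_l<x_i+\lambda c_{iy}$. This follows from $c_{iy}\ge c_{il}$ for $i<l$, and from $c_{ly}>0$ for $i=l$. Symmetrically, $x_j-\lambda c_{yj}<x_r$. So some $y\in(x_l,x_r)$ satisfies $x_j-\lambda c_{yj}<y<x_i+\lambda c_{iy}$ for all $i,j$, and we take it as Min's insertion. Thus, Max wins with threshold $\varepsilon/\lambda$.

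Letting $\lambda$ tend to 1 proves the claim. ∎

### 5.3 Cost Programs

Taking logarithms will turn splits into additions. A *cost program* has $D$ registers in $\mathbb N\cup\{\infty\}$, initially 0. It can copy a register, add a constant from $\mathbb N\cup\{\infty\}$ to a register, and test that a register is at most a bound $B$.

Each register holds a sum of constants. We would like to round the constants, but a sum may have exponentially many terms. The next lemma shows that a little slack lets Max avoid such sums.

**Lemma 7.** *Fix $D$, and let $N\ge1$. Suppose that Max wins a cost program with $n$ lines and bound $B\ge1$. Then Max can win with bound $B'=(1+1/N)B$ in such a way that every tested sum has at most $T$ nonzero terms. Here, $T$ is an explicit polynomial in $n$, $N$ and $\log B$.*

*Proof.* Let $h=2^D$. We represent the registers $r_1,\dots,r_D$ by a *ledger*. This is a list of at most $h$ numbers, called entries, labeled by distinct nonempty subsets of $\{1,\dots,D\}$. The register $r_i$ is the sum of the entries whose labels contain $i$. Unused positions count as zero.

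Adding a constant to $r_i$ adds it to the entry labeled $\{i\}$, which is appended if absent. A copy $r_i:=r_j$ changes each label so that it contains $i$ exactly when it contains $j$. Then entries with empty labels are removed. An entry with the same label as an earlier one is added to the first such entry and removed. The remaining entries close up.

The *level* of a step is the first position removed, or $h+1$ if there is none. After a step of level $k$:

- each entry at a position below $k$ has kept its position and has not decreased;
- each entry at a position $p\ge k$ is a sum of entries that were at positions greater than $p$.

*Rounding the ledger.* Let $b$ be least with $\gamma=2^{1-b}\le1/(2hN)$. In the *rounded game*, after a step of level $k$, the entries at positions $k,\dots,h$ are rounded up to integers with at most $b$ significant bits. Any entry above $B'$ becomes $\infty$, and tests use the bound $B'$.

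By induction on the play, an entry at position $p$ with true value $z\le B$ has rounded value at most $(1+\gamma)^{h-p}z$. Since $(1+\gamma)^h\le1+1/N$, Max wins the rounded game.

This game is finite, and its updates are monotone in the entries. Give losing configurations the rank $\infty$. If Max wins infinite plays, give winning configurations the rank 0. Otherwise, their rank is the least number of steps in which Max can force a win. Ranks are monotone in the entries.

*The strategy.* Max keeps a virtual configuration of the rounded game and always moves to a successor of least rank. After each step of level $k$, Max also raises the entries at positions below $k$ to a maximal vector that keeps the rank unchanged.

Ranks never increase, and they strictly decrease if Max loses infinite plays. Virtual entries are upper bounds on the true ones. So this strategy wins with bound $B'$.

*Counting changes.* Consider stretches of the play in which all steps have level greater than $k$. Let $U_k$ be the supremum, over such stretches, of the number of steps that change a virtual entry at a position at most $k$. Trivially, $U_{h+1}=0$.

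Take a stretch in which all levels are at least $k$. Consider the moments just after the steps of level $k$, including the raising. The *type* of such a moment consists of the line, the labels, and the entries at positions $k,\dots,h$. These entries have just been rounded, so the number of types is at most
$$M=n\,2^{Dh}\bigl(2^b(\log_2B'+1)+2\bigr)^h .$$

If two moments have the same type, then the later vector is at least the earlier one, while its rank is no larger. By maximality, the vectors are equal. So the entries below position $k$, which never decrease during the stretch, take at most $M$ joint values at these moments.

Cut the stretch after every step of level $k$. The entries below position $k$ change in at most $M+1$ pieces, and at most $U_k+1$ times in each. Hence $U_{k-1}\le(M+1)(U_k+1)$. Therefore, $U_1,\dots,U_h$ are all at most $U=(2M+2)^h$.

*Counting terms.* Let $T_k$ bound the number of nonzero constants in an entry at position $k$ whose virtual value is finite. Put $T_{h+1}=1$.

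At the last step of level at most $k$, or at the start of the play, the entry was formed from at most $h$ later entries. Since then, each step that brought nonzero constants into it has strictly increased its virtual value. This has happened at most $U$ times. Each time, it received one constant or at most $h$ later entries, all virtually finite. So we may take $T_k=(U+1)hT_{k+1}$.

A tested register is a sum of at most $h$ virtually finite entries, so $T=hT_1$ suffices. ∎

**Corollary 1.** *For fixed $D$, there is an algorithm that accepts if Max wins with bound $B\geq1$, and accepts only if Max wins with bound $(1+2/N)B$. Its running time is polynomial in $N$ and in the binary size of the program and of $B$.*

*Proof.* Round every constant up to a multiple of $B/(NT)$, and solve the resulting game with bound $(1+2/N)B$. Each register has $O(NT)$ relevant values, so the game has polynomial size. Under the strategy of Lemma 7, rounding adds at most $B/N$ to each tested sum. Conversely, rounding up never helps Max. ∎

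### 5.4 Approximating the Value

**Lemma 8.** *For a fixed number of registers, the value of a splitting program can be approximated with relative error $1/N$ in time polynomial in its size and $N$.*

*Proof.* It suffices to achieve relative error $O(1/N)$ for $N\ge2$.

*Removing sums.* Replace each test $c+c'\ge\varepsilon$ as follows. Max picks $k\in\{0,\dots,N\}$. On scratch copies, we then test $c/k\ge\varepsilon$ if $k>0$, and $c'/(N-k)\ge\varepsilon$ if $k<N$. For a test of a single register, take $k=N$.

Max can pass the new tests if $c+c'\ge(N+1)\varepsilon$, and only if $c+c'\ge N\varepsilon$. So if the new program has value $\nu$, then $\min(N\nu,1)$ approximates the old value within a factor of $1+1/N$.

The new program may divide registers by constants $k\le N$. It only tests single registers, so a register below the threshold is as good as 0.

*A lower bound on positive values.* Define a *coarse* cost program. A split copies the register twice and adds a pair of constants chosen by the splitting player. Max chooses among $(0,\infty)$, $(\infty,0)$ and $(1,1)$. Min chooses between $(1,\infty)$ and $(\infty,1)$. A division by $k>1$ adds 1.

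If Max wins the coarse program with bound $B$, then $\nu\ge N^{-B}$. Indeed, Max implements the three options by the ratios $1$, $0$ and $1/2$. Each split by Min is read as giving cost 1 to the larger part. This maintains $c\ge N^{-r}$ for corresponding registers $c$ and $r$.

Conversely, suppose that Max wins with a threshold $\varepsilon<1/2$. Read Min's two options as the ratios $1-\varepsilon/2$ and $\varepsilon/2$. Translate a ratio $\rho$ of Max to $(\infty,0)$ if $\rho<\varepsilon$, to $(0,\infty)$ if $1-\rho<\varepsilon$, and to $(1,1)$ otherwise. Then every register satisfies $c<\varepsilon$ or $c\le(1-\varepsilon/2)^r$. So Max wins the coarse program with some finite bound.

Let $B\ge1$ be the least such integer bound. All finite nonzero constants equal 1, so Lemma 7 gives $B\le T$, where $T$ is polynomial in the program size and $\log B$. Hence $B$ is at most an explicit polynomial in the program size.

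Solving the coarse program with this polynomial bound decides whether $\nu=0$. If $\nu>0$, it gives $\nu\ge2^{-L}$ for a polynomially bounded $L\geq 1$.

*Approximating a positive value.* Let $\tau=2^{-L-1}$. For thresholds above $\tau$, a part of relative size at most $\tau$ is worthless. So Max may as well make such a part 0, and Min may as well make it exactly $\tau$. As $\nu>\tau$, the value is unchanged if we restrict Min to ratios in $[\tau,1-\tau]$, and Max to these ratios together with 0 and 1.

Let $\gamma=1/(NL)$. Let $R$ consist of the numbers $\tau(1+\gamma/4)^j\le1/2$, for $j\geq0$, and their complements to 1. This set has polynomial size. For each $\rho\in[\tau,1-\tau]$, replacing $\rho$ by a suitable element of $R$ changes both $-\ln\rho$ and $-\ln(1-\rho)$ by a factor of at most $1+\gamma$. For $\rho\le1/2$, the largest element of $R$ not exceeding $\rho$ works, and the other case is symmetric.

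Define a *fine* cost program. A split adds $(-\ln\rho,-\ln(1-\rho))$, for a choice of $\rho\in R$ by Min or $\rho\in R\cup\{0,1\}$ by Max. A division by $k$ adds $\ln k$. Approximate these constants within a factor of $1+\gamma$ by fractions with a common denominator of polynomially many bits. After scaling, they are integers.

Let $V$ be the least bound with which Max wins the fine program, in the units before scaling. Moves translate in both directions between the restricted program and the fine one. Corresponding quantities $-\ln c$ and $r$ stay within a factor of $(1+\gamma)^2$, since this holds term by term and all terms are nonnegative. So $V$ is within this factor of $-\ln\nu\le L$.

Apply Corollary 1, with precision parameter $1/\gamma$, to the bounds $\gamma,2\gamma,\dots$, suitably scaled, until it accepts. This determines $V$, and hence $-\ln\nu$, up to an additive error of $O(\gamma L)=O(1/N)$. So it determines $\nu$ with relative error $O(1/N)$. ∎

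**Theorem 4.** *For every $\mathit{cap}$ and either condition, every positive finite margin $\mu$ is tame.*

*Proof.* Given $q$ and $N$, use Lemmas 5, 6 and 8 to approximate $\langle q\mu-p'\rangle$ and $\langle p'-q\mu\rangle$ for all integers $0\le p'\le(\Delta-1)q$. Zero values are recognized exactly. So we obtain $p_0=\lfloor q\mu\rfloor$, along with relative approximations of $q\mu-p_0$ and $p_0+1-q\mu$. For any $p$, the sign of $q\mu-p$ is now known, and its absolute value is one of these two numbers plus a known nonnegative integer. ∎

## 6 The Decidable Delays

Theorem 1 is the combination of Theorems 3 and 4. It remains to classify the delays.

*Proof of Theorem 2.* Games can be solved for rational delays, uniformly in the delay, as noted after Lemma 5.

Let $\delta$ be computable and not tame. Given $\mathcal G$, search for a rational delay above $\delta$ under which the controller wins, or a positive one below $\delta$ under which she loses. By Lemma 1, either settles the question. By Theorem 4, the margin of $\mathcal G$ differs from $\delta$, so the search terminates.

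If $\delta$ is irrational and tame, then the problem is undecidable by Theorem 3.

Finally, let $\delta$ be uncomputable. For each rational $r>0$, Theorem 3 computes a game with margin $r$. The controller wins it under the delay $\delta$ exactly when $\delta<r$. A decision procedure would therefore compute $\delta$. ∎

## 7 Conclusion

For a plant behind a single delayed actuator with a bounded schedule, we determined exactly to which real delays the decidability result of Larsen and Zimmermann extends. The computable exceptions are the tame irrational numbers, and these are precisely the irrational margins. Unless a margin equals $p/q$, it stays at distance at least $2^{-\mathrm{poly}(q)}$ from it, and Example 1 shows that exponentially small distances occur.

The number of clocks in our construction depends on the margin, and we have not tried to minimize it. We leave open the corresponding classifications for several independent delays and for parity conditions.
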